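# Travel-Time Limits of Safe Output-Feedback Learning for Nonlinear Systems with a Constant Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control barrier functions need a bound on the state estimation error, and adaptive observers try to reduce this bound by learning the drift. We study how far it can be reduced for $\dot x=f(x)+Bu$, $y=Cx$, with known $B,C$ and exact outputs. The unknown drift is Lipschitz, observable for every input, zero at the origin, and within $\rho$ of a nominal model. The best error bound at a state is governed by $\rho$ times the travel time between that state and the origin. We prove a lower bound of this form for all safe controllers and observers when the safe set is bounded and some actuated direction is unmeasured. A randomized controller attains an upper bound of the same form, asymptotically and without resets. It is safe at all times, provided the safe set contains a ball of radius proportional to $\rho$ on which the nominal model is close to a controllable and observable linear one. For such a linear nominal model and a compact convex safe set dilated by $R$, the two bounds have the same order $R^{-1/(\nu-1)}$ at almost every state, where $\nu\ge2$ is the controllability index. Their constants agree when the plant is nominal. If the unsafe set is instead a bounded convex obstacle, the error tends to zero and the full-information finite-horizon optimal cost is recovered.

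## I. Introduction

A controller that sees only part of the state must allow for its own estimation error when it enforces a constraint. The size of that error decides how much of the safe set can be used, and hence what cost can be achieved. This paper asks how small learning can make the error when the drift is unknown and learning must itself be safe.

Output-feedback control barrier function (CBF) methods convert a certified error bound $\varepsilon$ into a safety guarantee [2]–[4]. When the drift is unknown, neural observers [5], [6] and observers coupled with an identifier [7] are natural sources of such a bound. Ogri et al. [1] combine a neural observer, a robust CBF, and adaptive optimal control. They note that the error bound and the set confining the state depend on each other. They also identify the choice of $\varepsilon$ as a limitation and ask for more accurate bounds. These works analyze particular observers and do not determine what the best one could achieve.

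Realization theory points to an obstruction. Input-output data determine a minimal system only up to a change of coordinates [8], a fact used to test parameter identifiability in [9]. Non-identifiability of unknown functions is studied in [10], and observability under unknown time-varying inputs in [11]. To our knowledge, the size of the remaining state ambiguity and its dependence on the safe set have not been determined.

In this paper, we measure this ambiguity by a travel time $d(x)$. Informally, $d(x)$ is the least time needed to join $x$ to the origin by trajectories in a given region, each followed forward or backward. Under the assumptions of Sections II and V, the results are as follows.

1. If the safe set is bounded and $\operatorname{rank}CB<m$, two admissible plants produce the same data as the true plant while their states differ from it by an amount proportional to $1-e^{-Ld(x)}$. Here $L$ is a Lipschitz constant of the nominal model, and $d$ is computed in a convex enlargement of the safe set (Theorem 1).
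2. A single safe run almost surely achieves an asymptotic error proportional to $e^{Ld(x)}-1$, with $d$ computed in the region it explores (Theorems 2 and 3).
3. For a linear nominal model and a large convex safe set, these bounds match in order, and at the nominal plant they match in the constant (Theorem 4). The exponent of this estimation problem is set by the *controllability* index.
4. For a linear nominal model and a bounded convex obstacle, the travel time vanishes. The state and the drift are then learned exactly, and the finite-horizon optimal cost is recovered (Theorem 5).

Thus the interdependency noticed in [1] is intrinsic, and a larger safe set permits a smaller error.

The design uses set-membership estimation [12], backup maneuvers as in predictive safety filters [13], and gradual enlargement of a certified region as in [14]. The proofs use the dual description of value functions [15], Friedrichs' commutator argument [16], a fixed-point controllability argument of the type in [17], and nilpotent approximation [18]. The achievability results are asymptotic and noise-free, and no claim of computational efficiency is made.

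## II. Problem Formulation and Preliminaries

### A. System Description

Consider
$$\dot x=f(x)+Bu,\qquad y=Cx,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the matrices $B$ and $C$ are known, and $B$ has rank $m$. Write $\mathcal B=\operatorname{Im}B$. A control effectiveness $B\beta(y)$, with $\beta$ known, continuous, and invertible, reduces to (1) by a change of input.

Inputs are measurable and locally bounded. A *trajectory of $f$* is a solution of (1) for some input. Norms are Euclidean, and $\mathbb B(x,e)$ is a closed ball. The safe set $\mathcal S$ is closed, with $0\in\operatorname{int}\mathcal S$. The designer knows a nominal drift $f_0$ with Lipschitz constant $L>0$, and a number $\rho>0$.

**Definition 1.** A drift $f$ is *observable in* a set if any two of its trajectories in that set coincide whenever they have the same input and output on an interval of positive length. It is *admissible* if it is globally Lipschitz, observable in $\mathcal S$, and satisfies
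$$f(0)=0,\qquad \sup_x|f(x)-f_0(x)|\le\rho.$$
A *model class* $\mathcal F$ is a set of admissible drifts that has a common Lipschitz constant and is closed under locally uniform convergence.

Model classes are compact by the Arzelà–Ascoli theorem. The observability condition is the usual observability for every input [19]. A linear term plus a network with bounded activations and weights, as in [1], corresponds to $f_0(x)=Ax$.

**Assumption 1.** The true drift $f$ belongs to a known model class $\mathcal F$, and $x(0)$ belongs to a known compact set $\mathcal S_0\ni0$. Either $\mathcal S$ is bounded, or $f_0(x)=Ax$ with $(A,C)$ observable.

For the true drift, let $r=\sup|f-f_0|$ and
$$\varphi_-(s)=(\rho-r)\frac{1-e^{-Ls}}{L},\qquad \varphi_+(s)=(\rho+r)\frac{e^{Ls}-1}{L}.\tag{2}$$

A *controller* is a causal map from the output and a random seed to the input. A *run* is a closed-loop solution on $[0,\infty)$. The controller is *safe* if all its runs stay in $\mathcal S$, for all drifts in $\mathcal F$, initial states in $\mathcal S_0$, and seeds.

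Along a safe run, let $\mathcal C(t)$ be the set of pairs $(\tilde f,\tilde x(t))$ such that $\tilde f\in\mathcal F$ and $\tilde x$ is a trajectory of $\tilde f$ in $\mathcal S$ that starts in $\mathcal S_0$ and has the recorded input and output on $[0,t]$. This set is compact. Let $X(t)$ be its set of states, and let $\varepsilon(t)$ be the radius of the smallest ball containing $X(t)$. The center of this ball is an estimate with error bound $\varepsilon(t)$, and no smaller bound covers all consistent states.

Under Assumption 1,
$$\sup_{t\ge0}\ \max_{\tilde x\in X(t)}|\tilde x-x(t)|<\infty.\tag{3}$$
This is clear for bounded $\mathcal S$. In the linear case, $e=\tilde x-x$ satisfies $Ce=0$, so $|\dot e-(A-KC)e|\le2\rho$ with $A-KC$ chosen Hurwitz.

A sequence $t_j\to\infty$ is *regular* if the inputs on the intervals $[t_j-1,t_j]$ are uniformly bounded. It *approaches* $x$ if $x(t_j)\to x$.

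**Problem 1.** Fix $f$, a state $x$, and $\mathcal S_0=\{0\}$. Call $e$ *achievable* if, for every model class containing $f$, there is a safe controller whose run on $f$ almost surely has two properties: some regular sequence approaches $x$, and $\limsup\varepsilon(t_j)\le e$ along every such sequence. Determine the infimum $\varepsilon^*(x)$ of the achievable numbers.

The controller may depend on the model class. Requiring success for every class excludes gains that come from a special parametrization of the drift.

### B. Travel Time

**Definition 2.** Let $U\ni0$ be open. A *clock* on $U$ is a continuous function $\psi:U\to[0,\infty)$ with $\psi(0)=0$ such that
$$|\psi(\gamma(t))-\psi(\gamma(s))|\le|t-s|$$
along every trajectory $\gamma$ of $f$ in $U$. The *travel time* $d_U(x)$ is the supremum of $\psi(x)$ over all clocks on $U$.

If $U\subset W$, then $d_W\le d_U$ on $U$. A *walk* is a finite concatenation of trajectories, each followed forward or backward. Its duration is the sum of their durations.

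**Lemma 1.**

(a) $d_U(x)$ is at most the duration of any walk in $U$ from $0$ to $x$.

(b) Clocks are constant on segments in $U$ parallel to $\mathcal B$.

(c) If $f(x)=Ax$, $(A,B)$ is controllable, and $U$ is connected, then $d_U$ is the infimum of the durations in (a) and is itself a clock.

*Proof.* Part (a) follows by summing over the pieces of the walk. For (b), the input $w/s$ applied for time $s$ traces the segment from $x$ to $x+Bw$ in the limit $s\to0$.

For (c), let $D$ denote the infimum. Follow the zero input from $x$ for a short time $\tau$. By controllability, every point sufficiently near $x$ can be steered within $U$ to the same endpoint in time $\tau$. Such a point is joined to $x$ by a walk of duration $2\tau$. Hence $D$ is finite and continuous, and it is a clock by the triangle inequality. Thus $D\le d_U\le D$. ∎

**Lemma 2.** Let $\psi$ be a clock on $W$, let $K\subset W$ be compact with $0\in K$, and let $\delta>0$. There is a smooth $\hat\psi:\mathbb R^n\to[0,\infty)$ with bounded gradient that vanishes near $0$ and satisfies
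$$|\hat\psi-\psi|\le\delta,\qquad \nabla\hat\psi\,B=0,\qquad |\nabla\hat\psi\,f|\le1\qquad\text{on }K.$$
If $W$ is convex, one can require $\nabla\hat\psi\,B=0$ everywhere.

*Proof.* Let $F_t$ be the flow of $f$. For $\zeta\in C_c^\infty(W)$ and small $t$,
$$\int(\psi\circ F_t-\psi)\zeta\,dz=-\int_0^t\!\!\int(\psi\circ F_s)\operatorname{div}(\zeta f)\,dz\,ds.$$
For smooth $\psi$ this is the transport equation integrated by parts, and it extends to continuous $\psi$ by uniform approximation. Dividing by $t$ and letting $t\to0$ gives $|\int\psi\operatorname{div}(\zeta f)|\le\int|\zeta|$.

Let $\eta_h$ be a standard mollifier, $\psi_h=\psi*\eta_h$, and $\zeta(z)=\eta_h(x-z)$. Then
$$\nabla\psi_h(x)f(x)+\int\psi\operatorname{div}(\zeta f)\,dz=\int(\psi(z)-\psi(x))\operatorname{div}\big(\zeta(z)(f(z)-f(x))\big)\,dz.$$
Since $f$ is Lipschitz, the last divergence has $L^1$ norm bounded independently of $h$. The right side therefore tends to zero uniformly on $K$. Hence $|\nabla\psi_hf|\le1+o(1)$ and $\psi_h\to\psi$ on $K$. Also $\nabla\psi_hB=0$ there, by Lemma 1(b).

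Choose a smooth $\theta$ that vanishes on $(-\infty,\delta/4]$, with $0\le\theta'\le1$ and $|\theta(s)-s|\le\delta/2$ for $s\ge0$. For small $h$, divide $\theta\circ\psi_h$ by a constant slightly larger than one and multiply it by a cutoff equal to one near $K$. This gives $\hat\psi$.

If $W$ is convex, Lemma 1(b) shows that $\psi$ depends only on $x$ modulo $\mathcal B$. Extend it accordingly to $W+\mathcal B$ and use a cutoff with the same property. ∎

**Lemma 3.** Let $(A,B)$ be controllable and $\tau>0$. There is $k_\tau>0$ with the following property. Let $\gamma_0$ be a trajectory of $Ax$ on $[0,\tau]$, and let $f$ be Lipschitz with $|f(z)-Az|\le\eta$ at all points within $k_\tau\eta$ of $\gamma_0$. Then $f$ has a trajectory $\gamma$ on $[0,\tau]$ with the same endpoints and $|\gamma-\gamma_0|\le k_\tau\eta$.

*Proof.* For continuous $p$, let $\mathcal Tp$ solve $\dot e=Ae+Bw+p$, $e(0)=0$, where $w$ is the minimum-energy input giving $e(\tau)=0$. The operator $\mathcal T$ is linear and compact on $C([0,\tau];\mathbb R^n)$. Let $k_\tau>0$ bound its norm. By Schauder's theorem,
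$$e\mapsto\mathcal T\big(f(\gamma_0+e)-A(\gamma_0+e)\big)$$
has a fixed point in the ball of radius $k_\tau\eta$. Take $\gamma=\gamma_0+e$. ∎

## III. Unavoidable Estimation Error

Every clock generates a change of coordinates that the data cannot detect. The following theorem turns this into a lower bound for both the estimation error and the safety margin.

**Theorem 1.** Let $\mathcal S$ be compact, let $f$ be admissible with $r<\rho$, and let $v\in\ker C$ be a unit vector. Let $W$ be an open set in which $f$ is observable and which contains
$$K=\mathcal S+[-\rho/L,\rho/L]\,v.$$
Let $\psi$ be a clock on $W$ and $\delta>0$. If $v\in\mathcal B$ and $W$ is convex, put $\lambda=\rho-r$. Otherwise let $\lambda>0$ be sufficiently small.

Then there are admissible drifts $f_+,f_-$ and a smooth function $a\ge0$ with $a(0)=0$ and
$$a\ge\lambda\Big(\frac{1-e^{-L\psi}}{L}-\delta\Big)\quad\text{on }\mathcal S,\tag{4}$$
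with the following property. For every model class containing $f,f_+,f_-$ and every safe controller, every run on $f$ from the origin satisfies
$$x(t)\pm a(x(t))v\in X(t)\subset\mathcal S\qquad\text{for all }t\ge0.\tag{5}$$
In particular, $\varepsilon(t)\ge a(x(t))$ at all times.

*Proof.* Take $\hat\psi$ from Lemma 2 and set
$$a=\lambda\frac{1-e^{-L\hat\psi}}{L},\qquad \Phi_\pm(x)=x\pm a(x)v,$$
with $\lambda\le\rho-r$. Then (4) holds and $0\le a\le\lambda/L$. On $K$,
$$\nabla a\,B=0,\qquad |\nabla a\,f|\le\lambda e^{-L\hat\psi}=\lambda-La.\tag{6}$$

The maps $\Phi_\pm$ are bi-Lipschitz diffeomorphisms of $\mathbb R^n$. In the first case, $a$ is constant along $v$, so they are inverse to each other. In the second, $a$ has Lipschitz constant less than one for small $\lambda$.

Multiply $\nabla a\,f$ by a compactly supported smooth cutoff equal to one on $K$, and clip the result to $[-(\lambda-La),\lambda-La]$. This gives a Lipschitz function $b$ that equals $\nabla a\,f$ on $K$. Define
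$$f_\pm(\Phi_\pm(x))=f(x)\pm b(x)v.$$
These drifts are Lipschitz and vanish at the origin. For every $x$,
$$|f_\pm(\Phi_\pm(x))-f_0(\Phi_\pm(x))|\le r+La(x)+|b(x)|\le\rho.$$

By (6), for $x\in K$ and all $u$,
$$D\Phi_\pm(x)\,(f(x)+Bu)=f_\pm(\Phi_\pm(x))+Bu,\qquad C\Phi_\pm(x)=Cx.\tag{7}$$
Since $\Phi_\pm^{-1}(\mathcal S)\subset K$, trajectories of $f_\pm$ in $\mathcal S$ pull back to trajectories of $f$ in $K$ with the same input and output. Hence $f_\pm$ are observable in $\mathcal S$, and so are admissible.

A safe run $x$ on $f$ stays in $\mathcal S\subset K$. By (7), $\Phi_\pm\circ x$ are runs of the same controller on $f_\pm$, from the origin and with the same seed. Safety keeps them in $\mathcal S$, which proves (5). ∎

*Remark 1.* A unit vector $v\in\ker C\cap\mathcal B$ exists exactly when $\operatorname{rank}CB<m$. Even without this condition, the error is positive at states outside $\mathcal B$ whenever $\ker C\ne\{0\}$. Indeed, take $W$ bounded, $M>\sup_W|f|$, and the clock $\operatorname{dist}(x,\mathcal B)/M$. No choice of gains, network size, or excitation removes this error for a class containing $f_\pm$.

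## IV. State Observer Design

The observer returns the center of the smallest ball containing $X(t)$. This section bounds its error on any region that the run explores.

**Definition 3.** A trajectory $\gamma$ of $f$ on $[0,\tau]$, with input $w$, is *recurrent* if there are $t_j\to\infty$ such that $x(t_j)\to\gamma(0)$ and $u(t_j+\cdot)\to w$ in $L^1[0,\tau]$. The run *explores* an open set $U$, with $0\in U\subset\mathcal S$, if each point of $U$ has a neighborhood $N$ and a $\tau>0$ such that all trajectories on $[0,\tau]$ starting in $N$ with $|w|\le1$ are recurrent.

Let $\mathcal F_\infty$ be the set of drifts that occur in $\mathcal C(t)$ for every $t$. It is compact. By compactness of $\mathcal S_0$, each of its members has a consistent trajectory on all of $[0,\infty)$.

**Lemma 4.** Under Assumption 1, suppose a safe run explores $U$. There is a continuous map $(\tilde f,x)\mapsto\Phi_{\tilde f}(x)$ from $\mathcal F_\infty\times U$ to $\mathcal S$ such that $\Phi_{\tilde f}$ carries every trajectory of $f$ in $U$ to a trajectory of $\tilde f$ with the same input and output. Moreover,
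$$|\Phi_{\tilde f}(x)-x|\le\varphi_+(d_U(x)).\tag{8}$$

*Proof.* *Construction.* Fix $\tilde f\in\mathcal F_\infty$ and a consistent trajectory $\tilde x$. If $\gamma$ is recurrent along $t_j$, then by (3) a subsequence of $\tilde x(t_j)$ converges. The limit starts a trajectory of $\tilde f$ in $\mathcal S$ with the same input and output as $\gamma$. Call it the *companion* of $\gamma$. By observability, it is the only such trajectory, even on a subinterval.

Let $\Phi(x)=\Phi_{\tilde f}(x)$ be the initial point of the companion of a short zero-input trajectory from $x$. Uniqueness gives $\Phi(0)=0$. If $(\tilde f_i,x_i)\to(\tilde f,x)$, the corresponding companions exist on a common interval and are bounded by (3). Every limit of them is the companion for $(\tilde f,x)$. This proves joint continuity.

*Constant inputs.* Let $F^w_t$ and $\tilde F^w_t$ be the flows of $f+Bw$ and $\tilde f+Bw$, with $|w|\le1$. Fix $x\in U$, take $N,\tau$ from Definition 3, and choose $s\in(0,\tau/3)$ with $F^0_{-s}(x)\in N$. From this point apply the input $0$ for time $s$, then $w$ for a small time $t$, then $0$.

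On $[0,s]$, the companion of this trajectory agrees with that of the zero-input trajectory, so it is at $\Phi(x)$ at time $s$. Its last piece starts at $\Phi(F^w_t(x))$. Hence
$$\Phi(F^w_t(x))=\tilde F^w_t(\Phi(x)).$$
By continuity and continuation, this identity holds along every arc of $F^w$ in $U$, in either time direction.

*Arbitrary inputs.* Uniformly on bounded sets,
$$F^0_{-t}\circ F^w_t(z)=z+tBw+O(t^2),$$
and the same holds for $\tilde F$. Iterate this map $k$ times with $t=s/k$ and let $k\to\infty$. This gives $\Phi(x+sBw)=\Phi(x)+sBw$ whenever the segment lies in $U$. Thus $\Phi$ carries the splitting scheme
$$z_{i+1}=F^0_h(z_i)+B\int_{ih}^{(i+1)h}u\,dt$$
to the same scheme for $\tilde f$. Letting $h\to0$ proves the claim for every trajectory in $U$.

*The bound.* Along such a trajectory, $\xi=\Phi(x)-x$ satisfies
$$|\dot\xi|=|\tilde f(x+\xi)-f(x)|\le L|\xi|+\rho+r.$$
Since $\varphi_+'=L\varphi_++\rho+r$, the function $x\mapsto\varphi_+^{-1}(|\Phi(x)-x|)$ is a clock on $U$. This is (8). ∎

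**Theorem 2.** Under Assumption 1, suppose a safe run explores $U$, and let a regular sequence $t_j$ approach $x\in U$. Every cluster point of pairs chosen from $\mathcal C(t_j)$ has the form $(\tilde f,\Phi_{\tilde f}(x))$ with $\tilde f\in\mathcal F_\infty$. Consequently,
$$\limsup_{j\to\infty}\varepsilon(t_j)\le\varphi_+(d_U(x)).$$

*Proof.* Let $(\tilde f,\tilde x)$ be a cluster point. The sets of consistent drifts are closed and decreasing, so $\tilde f\in\mathcal F_\infty$.

Pass to a subsequence along which the inputs $u(t_j+\cdot)$ converge weak-$*$ on $[-1,0]$. The true and consistent trajectories on these windows converge uniformly to trajectories $\gamma$ of $f$ and $\tilde\gamma$ of $\tilde f$. They lie in $\mathcal S$, have the same input and output, and end at $x$ and $\tilde x$.

On a short final interval, $\gamma$ lies in $U$. Observability then gives $\tilde\gamma=\Phi_{\tilde f}\circ\gamma$ there, so $\tilde x=\Phi_{\tilde f}(x)$. The bound follows from (3) and (8). ∎

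The fast walks that make $d_U$ small need never be executed. Short trajectories with bounded inputs carry the same information.

## V. Safe Control Design

This section constructs a safe run that explores. Fix a matrix $A$ with $(A,B)$ controllable and $(A,C)$ observable. The following constants depend only on $A,B,C,L$. They are computed as if $|f(x)-Ax|\le2\rho$, which Assumption 2 will guarantee where it is needed.

The *homing maneuver* lasts two time units. During the first, it applies $u=0$ and estimates the state by least squares for the linear model. During the second, it applies the minimum-energy input that steers this estimate to zero in the linear model. The maneuver is linear and is exact when $f(x)=Ax$. Hence there are $c_1,c_2>0$ such that, from an initial state $z$, it ends in $\mathbb B(0,c_1\rho)$ and its states and inputs are bounded by $c_2(|z|+\rho)$.

Let $H$ be the open ball of radius $2c_1\rho$ about the origin. By Lemma 3, there is $c_3$ such that any two points of $H$ are joined by a trajectory of $f$ of duration one in $\mathbb B(0,c_3\rho)$. We choose $c_3$ so that this ball also contains the tube required by that lemma. Call such a trajectory a *transfer*. Transfers are used only in the analysis.

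Put
$$\mu(t)=e^{L(t+1)}\big(4c_1+2(t+1)\big)\rho.$$
By Grönwall's inequality, trajectories of two admissible drifts that start in $H$ with the same input differ by at most $\mu(t)$ up to time $t+1$.

Let $G$ be the open ball about the origin of radius $c_4\rho=c_3\rho+\mu(3)+\rho$. Fix $c>\max\{c_4,\ c_2(c_4+1)\}$.

**Assumption 2.** The ball $\mathbb B(0,c\rho)$ lies in $\operatorname{int}\mathcal S$, the bound $|f_0(x)-Ax|\le\rho$ holds on this ball, and $\mathcal S_0\subset\mathbb B(0,c_1\rho)$.

If $f_0(x)=Ax$, the conditions on the ball only require enough room around the origin, and $\rho$ may be large. If $f_0$ is $C^1$ with $f_0(0)=0$ and a controllable and observable linearization, they hold for all small $\rho$. By a first-exit argument, homing from $G$ is safe for every admissible drift.

An input of finite duration *passes the test* at time $t$ if, from every pair in $\mathcal C(t)$, its trajectory stays in $\operatorname{int}\mathcal S$ and ends in $G$. Let $\mathcal W$ be the countable set of piecewise constant inputs with rational values, breakpoints, and durations. Fix a distribution that gives each of them positive probability.

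**Algorithm 1.** Repeat the following stage.

1. Draw $w\in\mathcal W$ independently of the past.
2. Apply $w$ if it passes the test. Otherwise skip it.
3. Apply the homing maneuver.

A trajectory $\gamma$ of $f$ on $[0,T]$ *has margin* $e(\cdot)$ if
$$\gamma(0)\in H,\qquad \mathbb B(\gamma(t),e(t))\subset\operatorname{int}\mathcal S\ \text{ for all }t,\qquad \mathbb B(\gamma(T),e(T))\subset G.$$
Let $U_0$ be the union of the trajectories with margin $\mu$. This set does not depend on the model class or the seed.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 is safe. Almost surely, its run explores an open set $U\supset U_0\supset H$, and every point of $U$ is approached by a regular sequence. Moreover, $U$ contains every trajectory $\gamma$ with margin
$$e(t)=\min\Big\{\mu(t),\ \inf_s\varphi_+\big(d_U(\gamma(s))+t-s\big)\Big\},\tag{9}$$
where the infimum is over $s\in[0,t]$ with $\gamma([0,s])\subset U$.

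The last statement expresses the interdependency between safety and estimation. Exploration reduces $d_U$, a smaller $d_U$ reduces the required margin, and the explored set is closed under this process.

*Proof.* *Safety.* Each stage begins with all consistent states in $\mathbb B(0,c_1\rho)$. Step 2 keeps them safe and leaves them in $G$, and homing returns them safely. Every stage lasts at least two time units. The starting times $T_k$ therefore tend to infinity, and they form a regular sequence because homing inputs are bounded.

*Recurrence.* We use Lévy's Borel–Cantelli lemma [20]: almost surely, adapted events occur infinitely often if their conditional probabilities have infinite sum. Apply it to each $w\in\mathcal W$ and each ball $N$ with rational center and radius. Almost surely, if $x(T_k)\in N$ and $w$ passes the test at infinitely many stages, then $w$ is applied from $N$ infinitely often. Fix an outcome for which this holds for all $w$ and $N$.

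Choose a subsequence of stages with $x(T_k)\to x_*\in H$. Let $\mathcal K$ be the compact set of cluster points of $\mathcal C(T_k)$ along it. Call an input *good* if, from every pair in $\mathcal K$, its trajectory stays in $\operatorname{int}\mathcal S$ and ends in $G$.

Measure the distance between two inputs by the difference of their durations plus their $L^1$ distance after extension by zero. By compactness, good inputs form an open set, and each passes the test at all late stages of the subsequence. A good input can be approximated by uniformly bounded good inputs in $\mathcal W$ of at least the same duration. Each approximant is applied infinitely often from every neighborhood of $x_*$. Hence the trajectory of $f$ from $x_*$ under any good input is recurrent, with uniformly bounded approximating inputs.

*Open families.* Let $\Gamma$ be an open set of pairs $(z,w)$ of initial points and inputs. Suppose their trajectories are all recurrent and one of them contains the origin. Then their union is open and explored.

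Indeed, it is open because the flow for a fixed input is a homeomorphism. Inserting an input of size at most one and small duration at a given time changes $w$ only slightly. Thus every sufficiently short trajectory with such an input, starting near a point of the union, is part of a trajectory from $\Gamma$.

*The initial region.* Let $\Gamma_0$ consist of the pairs whose trajectories have margin $\mu$. It is open and contains all transfers. For $(z,w)\in\Gamma_0$, a transfer input from $x_*$ to $z$ followed by $w$ is good, by the definitions of $\mu$ and $G$. Hence $U_0$ is open and explored, and it contains $H$.

*The enlarged region.* By Theorem 2, every pair in $\mathcal K$ is $(\tilde f,\Phi_{\tilde f}(x_*))$ for some $\tilde f\in\mathcal F_\infty$, and every such $\tilde f$ occurs. Transfers lie in $U_0$, so a transfer to $z$ takes this pair to $(\tilde f,\Phi_{\tilde f}(z))$.

Let $\Gamma$ consist of the pairs $(z,w)$ with $z\in H$ such that, for every $\tilde f\in\mathcal F_\infty$, the trajectory $\tilde\gamma$ of $\tilde f$ from $\Phi_{\tilde f}(z)$ under $w$ stays in $\operatorname{int}\mathcal S$ and ends in $G$. This set contains $\Gamma_0$, and it is open by the joint continuity in Lemma 4. Each of its inputs, preceded by a transfer, is good. The union $U$ of its trajectories is therefore open and explored, and its points are approached by regular sequences.

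Finally, let $\gamma$ have margin (9), and let $\tilde\gamma$ be as above. The transfer argument gives $|\tilde\gamma(t)-\gamma(t)|\le\mu(t)$. If $\gamma([0,s])\subset U$, Lemma 4 gives $\tilde\gamma(s)=\Phi_{\tilde f}(\gamma(s))$. Then (8) and Grönwall's inequality give
$$|\tilde\gamma(t)-\gamma(t)|\le\varphi_+\big(d_U(\gamma(s))+t-s\big),\qquad t\ge s.$$
Thus $|\tilde\gamma-\gamma|\le e$. The trajectory $\gamma$ therefore comes from $\Gamma$ and lies in $U$. ∎

## VI. Accuracy Analysis

The preceding theorems give two-sided bounds for Problem 1.

**Corollary 1.** Let $\mathcal S$ be compact, let Assumption 2 hold, and let $f$ be admissible with $r<\rho$. Let $v\in\ker C\cap\mathcal B$ and a convex set $W$ be as in Theorem 1. Then, for $x\in U_0$,
$$(\rho-r)\frac{1-e^{-Ld_W(x)}}{L}\ \le\ \varepsilon^*(x)\ \le\ (\rho+r)\frac{e^{Ld_{U_0}(x)}-1}{L}.\tag{10}$$

*Proof.* For the lower bound, apply Theorem 1 to the class $\{f,f_+,f_-\}$, take the supremum over clocks, and let $\delta\to0$. The upper bound follows from Theorems 2 and 3, since $d_U\le d_{U_0}$. ∎

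In general the two travel times in (10) differ. We now treat the two kinds of safe set used in the simulations of [1].

### A. Staying Within a Convex Set

Let $f_0(x)=Ax$, with $(A,B)$ controllable, $(A,C)$ observable, and $m<n$. Put $V_j=\mathcal B+A\mathcal B+\dots+A^j\mathcal B$ and $V_{-1}=\{0\}$. Let $k\ge1$ be least with $V_k=\mathbb R^n$, so that the controllability index is $\nu=k+1$.

Let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, and set
$$N=\sum_{j<k}P_{j+1}AP_j.$$
The pair $(N,B)$ is controllable, because $N$ maps the range of $P_j$ onto that of $P_{j+1}$.

Let $Z$ be compact and convex with $0\in\operatorname{int}Z$. Let $D$ be the travel time for the drift $Nz$ in the cylinder
$$Y=\{z:P_0z\in\operatorname{int}Z\}.$$
By Lemma 1(c), $D$ is finite and continuous, and it is the infimum of the durations of walks.

**Theorem 4.** In this setting, suppose $\operatorname{rank}CB<m$. Let $f$ be admissible and observable in $\mathbb R^n$, with $r<\rho$. Write $\varepsilon_R^*$ for the solution of Problem 1 with $\mathcal S=RZ$. For every $x\notin V_{k-1}$, we have $D(P_kx)>0$ and
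$$(\rho-r)D(P_kx)\le\liminf_{R\to\infty}R^{1/k}\varepsilon_R^*(x)\le\limsup_{R\to\infty}R^{1/k}\varepsilon_R^*(x)\le(\rho+r)D(P_kx).$$
In particular, if the true drift is $Ax$, then
$$\varepsilon_R^*(x)\sim\rho\,D(P_kx)\,R^{-1/(\nu-1)}.\tag{11}$$

*Proof.* Write $z_*=P_kx\ne0$ and $z'=z-P_0z$. Along trajectories of $Nz$ in $Y$, or in any fixed dilation of $Y$, the vector $P_0z$ is bounded. Hence $|\dot z'|\le|N|(|z'|+\text{const})$. It follows that $D(z_*)>0$ and that the travel time tends to infinity with $|z'|$.

*Rescaling.* Put $h=R^{-1/k}$ and $\Delta=\sum_jRh^jP_j$. In the coordinates $z=\Delta^{-1}x$ and the time $t/h$, with a rescaled input, the system has the form (1) with drift
$$f_R(z)=h\Delta^{-1}f(\Delta z).$$
Since $P_iAP_j=0$ for $i>j+1$,
$$h\Delta^{-1}A\Delta=\sum_{i,j}h^{1+j-i}P_iAP_j=N+O(h).$$
For $R\ge1$ we have $|\Delta^{-1}|\le1$, so the remainder $f(x)-Ax$ contributes at most $h\rho$ to $f_R$. Thus $f_R\to Nz$ uniformly on bounded sets. Also $\Delta^{-1}x\to z_*$.

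Assumption 2 holds for large $R$. By (10), it suffices to compare $d_{U_0}(x)/h$ and $d_W(x)/h$ with $D(z_*)$.

*Upper bound.* Choose a walk for $Nz$ in $Y$ from $0$ to $z_*$ of duration less than $D(z_*)+\delta$. Adjust its last piece so that it ends at $\Delta^{-1}x$, and apply Lemma 3 to each piece. For large $R$, this gives a walk for $f_R$ of the same duration inside a fixed compact set $K\subset Y$.

We claim that $\Delta K\subset U_0$ for large $R$. Each point of $\Delta K$ is $Rp+e$, where $p$ lies in a fixed compact subset of $\mathcal B\cap\operatorname{int}Z$ and $|e|=O(Rh)$. A large input of short duration reaches this point from within distance one of $e$, and the opposite input returns to within distance one of $e$. Join these two endpoints to the origin by trajectories of duration one, using Lemma 3.

The resulting loop has duration less than three and stays within $O(Rh)=o(R)$ of the segment $[0,Rp]$. Its distance from the complement of $RZ$ is therefore at least a constant times $R$. It ends at $0$, so it has margin $\mu$. This proves the claim, and Lemma 1(a) gives
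$$d_{U_0}(x)\le h\,(D(z_*)+\delta).$$

*Lower bound.* For large $R$, the set $W=(1+\delta)R\operatorname{int}Z$ meets the conditions of Theorem 1. By linearity, $\psi(z)=D(z/(1+3\delta))$ is a clock for $Nz$ on $(1+3\delta)Y$. Let $\ell=\psi(z_*)$, with $\delta$ small enough that $\ell>2\delta$. Choose $M>|z_*|+1$ such that $\psi\ge\ell$ where $|z'|\ge M-1$.

Apply Lemma 2 on
$$K'=\{z:P_0z\in(1+2\delta)Z,\ |z'|\le M\}.$$
For large $R$, the part of $\Delta^{-1}W$ with $|z'|\le M$ lies in $K'$, and $|\nabla\hat\psi\,f_R|\le1+\delta$ there. On $\Delta^{-1}W$ define
$$\chi=\min\{\hat\psi,\ \ell-2\delta\}\ \text{ where }|z'|\le M,\qquad \chi=\ell-2\delta\ \text{ elsewhere}.$$
The two expressions agree where $M-1\le|z'|\le M$. Hence $\chi/(1+\delta)$ is a clock for $f_R$. Since $\hat\psi(z_*)\ge\ell-\delta$, for large $R$ we obtain
$$d_W(x)\ge h\,\frac{\ell-2\delta}{1+\delta}.$$

Insert both estimates in (10), let $R\to\infty$, and then let $\delta\to0$. ∎

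### B. Obstacle Avoidance

Fix a horizon $T$, a continuous state penalty $Q$, and a matrix $\Lambda\succ0$. Consider the cost
$$J=\int_0^T\big(Q(x)+u^\top\Lambda u\big)\,dt.$$
Let $V(x)$ be its infimum over trajectories of the true plant that start at $x$, stay in $\operatorname{int}\mathcal S$, and end in $G$. This is the optimal value when the drift and the state are known.

Let $\hat V(t)$ be the infimum, over inputs of duration $T$ that pass the test at time $t$, of the largest cost over $\mathcal C(t)$. At time $t$ the controller can safely guarantee any cost above $\hat V(t)$, and then continue with homing.

**Theorem 5.** Let $n\ge2$ and $f_0(x)=Ax$, and let Assumptions 1 and 2 hold with this $A$. Let $\mathcal S=\mathbb R^n\setminus\operatorname{int}O$, where $O$ is compact and convex with nonempty interior. Then Algorithm 1 is safe, and almost surely the following hold. Every drift in $\mathcal F_\infty$ equals $f$ on $\mathcal S$. Every $x\notin O$ is approached by a regular sequence, and along every such sequence
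$$\varepsilon(t_j)\to0,\qquad \limsup_{j\to\infty}\hat V(t_j)\le V(x).$$

*Proof.* *Linear trajectories that avoid the origin.* Any two nonzero points are joined, in any prescribed positive time, by a trajectory of $Ax$ that avoids $0$. To see this, take a smooth joining trajectory $\gamma_0$. Its zeros lie in the interior of a compact interval $I$ that excludes the end times.

By controllability and compactness, there are smooth trajectories $\gamma_1,\dots,\gamma_p$ that vanish at both ends and whose values span $\mathbb R^n$ at each time near $I$. For such times, the solutions $(t,\alpha)$ of $\gamma_0(t)+\sum\alpha_i\gamma_i(t)=0$ form a manifold of dimension $p+1-n<p$. Almost every small $\alpha$ therefore gives a trajectory with no zero.

*Fast safe connections.* Let $z_1,z_2$ be at distance at least $2\kappa>0$ from $O$, and let $\tau>0$. Fix a unit vector $b\in\mathcal B$. The distance to $O$ is a convex function. Hence there are $b_i\in\{b,-b\}$ such that each ray $z_i+[0,\infty)b_i$ stays at distance at least $2\kappa$ from $O$. Choose a trajectory $\gamma$ of $Ax$ from $b_1$ to $b_2$, of duration $\tau/2$, that avoids $0$.

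Given $\lambda>0$, a large input of duration less than $\tau/4$ carries $z_1$ to within $\kappa$ of $z_1+\lambda b_1$, while staying within $\kappa$ of the ray. Solving backward gives a similar trajectory from near $z_2+\lambda b_2$ to $z_2$.

By linear controllability and Lemma 3, the two far endpoints are joined in time $\tau/2$ by a trajectory of $f$ whose distance from $\lambda\gamma$ is bounded independently of $\lambda$. For large $\lambda$ it is far from $O$. Thus $z_1$ is joined to $z_2$ in time less than $\tau$, at distance at least $\kappa$ from $O$.

*Vanishing travel time.* For $x\notin O$, there are consequently loops from $0$ through $x$ of duration less than $2\tau$, at a distance $\kappa$ from $O$ that does not depend on $\tau$. Taking $s=0$ in (9) gives $e(t)\le\varphi_+(2\tau)$. For small $\tau$ these loops have margin (9), so they lie in $U$ by Theorem 3. Hence $U=\mathbb R^n\setminus O$ and $d_U\equiv0$.

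By Lemma 4, every $\Phi_{\tilde f}$ is the identity. Thus $\tilde f=f$ on $U$, and by continuity on $\mathcal S$. Theorem 2 gives $\varepsilon(t_j)\to0$.

*Cost.* Take any input that is feasible for $V(x)$. By Theorem 2 and compactness, its trajectories from all pairs in $\mathcal C(t_j)$ converge uniformly to the true trajectory from $x$. The input therefore passes the test for large $j$, and its largest cost converges to its true cost. Taking the infimum over feasible inputs completes the proof. ∎

### C. Discussion of Results

Consider the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with $y=x_1$ and $\mathcal S=[-R,R]^3$. Here $N=A$ and $Y=\{|z_3|<1\}$. On a walk of duration $\tau$ from $0$ to $(x_1,0,0)$, the speed after elapsed time $t$ satisfies $|z_2|\le\min\{t,\tau-t\}$. Hence $|x_1|\le\tau^2/4$, and accelerating and then braking approaches equality. For $x_1\neq0$, (11) becomes
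$$\varepsilon_R^*(x)\sim2\rho\sqrt{|x_1|/R}.$$
The same formula holds if $x_2$ is also measured. To leading order, the extra sensor does not help, while quadrupling $R$ halves the error.

The bounds also show what learning contributes. Suppose the model error could vary arbitrarily in time. Then $x(t)\pm\varphi_-(t)v$ would reproduce the data for any unit $v\in\ker C$, because $\varphi_-'+L\varphi_-=\rho-r$. The ambiguity would be at least $\varphi_-(t)$, which tends to $(\rho-r)/L$ for every safe set. Learning a time-invariant drift replaces the time *elapsed* since the state was known by the *shortest* time that could have connected it to the origin.

## VII. Conclusion

For observable nonlinear systems with a constant input matrix and bounded drift uncertainty, the best error bound available to a safe learner is governed by travel time to the known equilibrium. With a linear nominal model and an unmeasured actuated direction, this gives the sharp dependence on the size of a convex safe set, including the constant at the nominal plant. Around a bounded convex obstacle, with a linear nominal model and enough room near the origin, the travel time vanishes. Output feedback then asymptotically loses nothing in finite-horizon cost.

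Several restrictions remain. The controller uses exact outputs, unrestricted inputs, and the full set of consistent models, and no convergence rate is proved. Theorem 5 relies on the global bound on the model error and on arbitrarily large excursions. The specific plants simulated in [1] are not covered by Theorems 4 and 5, since their drifts have unbounded cubic terms and one has an input field that depends on an unmeasured state. Natural next steps are to close the gap in (10) for a fixed safe set, to obtain rates under sensor noise, and to treat general control effectiveness.
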